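# A PRIMAL-DUAL METHOD WITH SECOND-ORDER GUARANTEES FOR PROBLEMS WITH LIPSCHITZ GRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonconvex optimization with nonlinear equality and inequality constraints when the first derivatives are Lipschitz continuous. Second derivatives then exist almost everywhere. We assume that they can be evaluated, but not that they are continuous. For twice continuously differentiable problems, Gertz and Gill proved that bounded iterates of their primal-dual trust-region method have a limit point satisfying the second-order necessary conditions for a penalty-barrier function. We give a randomized method for the same function that returns an approximate primal-dual stationary point, together with an average of nearby Lagrangian Hessians that passes an approximate second-order test. The tolerances are scaled by the size of the multipliers.

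Suppose that the Lipschitz constant is known, the starting point satisfies the inequalities strictly, and the merit function is bounded below. For a given Lipschitz constant and initial merit gap, the expected number of evaluations is then polynomial in the inverse tolerances and the inverse barrier parameter $1/\mu$, and logarithmic in the number $n$ of variables. No constraint qualification is needed. For suitable tolerances that vanish with $\mu$, the bound is $O(\mu^{-2}\ln 2n)$, and the exponent 2 is optimal. No deterministic method can produce such output with a bound of this kind. A variant needs only locally Lipschitz gradients and bounded iterates. For twice continuously differentiable problems and fixed $\mu$, it gives the second-order conditions of Gertz and Gill at every limit point of its outputs as the tolerances tend to zero.

**Key words.** nonlinear optimization – primal-dual interior methods – generalized Hessians – evaluation complexity – randomized methods

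## 1. Introduction

The subject of this paper is the problem

$$\text{(NP)}\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad c_i(x)=0,\ \ i\in\mathcal E,\qquad c_i(x)\ge0,\ \ i\in\mathcal I,$$

where $\mathcal E$ and $\mathcal I$ partition $\{1,\dots,m\}$. An interior method replaces (NP) by a family of subproblems indexed by a parameter $\mu>0$. If the problem is not convex, the inner iteration that solves a subproblem should be able to move away from saddle points.

Gertz and Gill [10] achieve this by applying a trust-region method with a line search to the primal-dual merit function $\mathcal M^\mu$ of Forsgren and Gill [9]. They assume that $f$ and $c$ are twice continuously differentiable and that the iterates remain in a compact set. For fixed $\mu$ and suitable algorithmic parameters, they prove that $\nabla\mathcal M^\mu\to0$ and $\limsup\lambda_{\min}(\nabla^2\mathcal M^\mu)\ge0$ along the iterates [10, Theorems 4.3 and 4.4]. No rate is given.

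That argument needs the Hessian at one point to predict the curvature along a step, so it relies on continuity of the Hessian. Later complexity bounds rely on a quantitative form of the same assumption. This excludes problems containing terms such as $\max(0,t)^2$, Huber functions or quadratic splines. Even for smooth problems, the bounds deteriorate when the Hessian varies rapidly.

We remove the continuity assumption and obtain an explicit bound at the same time. The step along a direction of negative curvature is replaced by a short Gaussian random walk inside the trust region. The covariance of each step is learned from Hessians sampled earlier in the walk. With Lipschitz gradients and a merit function that is bounded below, the resulting method has the following properties:

- its output is a second-order certificate that can be checked from the inertia of one primal-dual matrix;
- its expected cost does not involve any modulus of continuity of the second derivatives;
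- the cost is polynomial in $1/\mu$ without a constraint qualification; and
- for a given Lipschitz constant and initial gap, the cost is logarithmic in $n$ and independent of $m$.

The certificate concerns an average of Hessians at points within a prescribed distance of the output, rather than the Hessian at the output itself.

Section 2 introduces a local model of the merit function, and Section 3 states the algorithm. Section 4 contains the evaluation bound (Theorem 4.1), a termination result that requires no problem constants (Theorem 4.2), and the properties of limit points (Theorem 4.3). Section 5 shows that randomization is necessary and that the overall exponent 2 cannot be reduced.

### *1.1. Related work*

Evaluation bounds for second-order points of unconstrained problems go back to Nesterov and Polyak [17]. Cartis, Gould and Toint [5] give a general treatment for Lipschitz and Hölder continuous Hessians. For nonconvex inequality constraints with Lipschitz first and second derivatives, Hinder and Ye [15] find approximate Fritz John points by solving $O(\mu^{-7/4})$ trust-region subproblems. We adopt their scaling of the tolerances and the radius by the multipliers. Second-order bounds for equality constraints appear in [8,12,14]. All these bounds depend on the regularity of the Hessians. The lower bounds of Arjevani et al. [1] for a pointwise curvature condition also grow with the Lipschitz constant of the Hessian.

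For functions with Lipschitz gradients, optimality conditions involving generalized Hessians were developed by Hiriart-Urruty, Strodiot and Nguyen [16]. A computable version is obtained by taking convex combinations of Hessians over a small ball, as Goldstein [11] did for gradients. The closest work on this notion is that of Guan and So [13]. They show that deterministic second-order methods cannot find such points with a number of evaluations independent of the dimension.

Randomized smoothing is the standard remedy. Averaging a function with an $L$-Lipschitz gradient over a ball of radius $\delta$ gives a Hessian with Lipschitz constant $O(\sqrt n\,L/\delta)$. With curvature tolerance $\eta$, the classical bound for the smoothed function is then of order $nL^2\delta^{-2}\eta^{-3}$ iterations, and each iteration needs many samples. The corresponding term below is of order $\ln(2n)L^2\delta^{-2}\eta^{-3}$ evaluations in total. We know of no earlier bound for this notion that is logarithmic in $n$, even without constraints.

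Several ingredients are borrowed. Dimension-free randomized bounds for first-order Goldstein points are due to Zhang et al. [20] and Davis et al. [7]. Cutkosky, Mehta and Orabona [6] derive such bounds from regret bounds in online learning, and our walk is a second-order analogue of their reduction. The learning rule is the matrix multiplicative weights method [2,19], with a known term included in advance as in [18]. Gaussian walks with adaptively chosen covariances are familiar from discrepancy theory [3].

### *1.2. Notation*

The Jacobian of $c$ is $J(x)$, and $J_{\mathcal A}(x)$ consists of its rows with indices in $\mathcal A$. We use $\|\cdot\|$ for the Euclidean and spectral norms, and $\langle A,B\rangle=\operatorname{tr}(AB)$ for symmetric matrices. For $y\in\mathbb R^m$ we put

$$|y|=\|y_{\mathcal E}\|+\|y_{\mathcal I}\|_1,\qquad Y(y)=1+|y|.$$

The gradients of $f$ and the $c_i$ are always assumed to be locally Lipschitz. By Rademacher's theorem, they are all differentiable on a set $\mathcal D$ whose complement has measure zero. For $z\in\mathcal D$, the Hessian of the Lagrangian is $H(z,y)=\nabla^2f(z)-\sum_iy_i\nabla^2c_i(z)$. An *evaluation* is the computation of $f$, $c$ and the required first and second derivatives at one point.

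The quantitative results use the following assumption.

**Assumption L.** *The maps $\nabla f$, $J_{\mathcal E}$ and $\nabla c_i$, $i\in\mathcal I$, are Lipschitz continuous on $\mathbb R^n$ with constant $L\ge1$.*

Under this assumption, $f-y^Tc$ has an $LY(y)$-Lipschitz gradient, and

$$\|H(z,y)\|\le LY(y),\qquad\|H(z,y)-H(z,y')\|\le L|y-y'|.\tag{1.1}$$

If $\ell$ has a locally Lipschitz gradient, its *generalized Hessian* $\partial^2\ell(x)$ is the convex hull of all limits of matrices $\nabla^2\ell(z_k)$ with $z_k\to x$. This set is compact and convex. It equals $\{\nabla^2\ell(x)\}$ if $\ell$ is twice continuously differentiable.

### *1.3. The merit function*

Let $\Omega=\{x:c_i(x)>0,\ i\in\mathcal I\}$. The penalty-barrier function is

$$\mathcal B^\mu(x)=f(x)-\mu\sum_{i\in\mathcal I}\ln c_i(x)+\frac1{2\mu}\sum_{i\in\mathcal E}c_i(x)^2$$

on $\Omega$, and $+\infty$ elsewhere. Its gradient is $\nabla f-J^T\pi$, where the primal multipliers $\pi=\pi(x)$ are $\pi_i=-c_i/\mu$ for $i\in\mathcal E$ and $\pi_i=\mu/c_i$ for $i\in\mathcal I$.

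A pair $(x,y)$ is *interior* if $x\in\Omega$ and $y_{\mathcal I}>0$. For such a pair, define the residual $r(x,y)$ and the diagonal matrix $W(x,y)$ by

$$r_i=c_i+\mu y_i,\quad W_{ii}=\mu\quad(i\in\mathcal E),\qquad r_i=c_iy_i-\mu,\quad W_{ii}=c_i/y_i\quad(i\in\mathcal I).$$

The Forsgren–Gill function is

$$\mathcal M^\mu(x,y)=\mathcal B^\mu(x)+\sum_{i\in\mathcal I}\big(r_i-\mu\ln(1+r_i/\mu)\big)+\frac1{2\mu}\sum_{i\in\mathcal E}r_i^2 .$$

Thus $\mathcal M^\mu(x,y)\ge\mathcal B^\mu(x)$, with equality at $y=\pi(x)$. At that point $\nabla\mathcal M^\mu=(\nabla\mathcal B^\mu,0)$. For twice continuously differentiable data, the Hessian of $\mathcal M^\mu$ there is

$$B(H)=\begin{pmatrix}H+2J^TW^{-1}J&J^T\\J&W\end{pmatrix}\tag{1.2}$$

with $H=H(x,\pi(x))$; see [10, Section 1.6]. Taking a Schur complement shows that $B(H)\succeq0$ if and only if $H+J^TW^{-1}J\succeq0$.

### *1.4. Approximate optimality conditions*

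Throughout, $\mu$, $\varepsilon$, $\eta$ and $\delta$ lie in $(0,1]$.

**Definition 1.1.** An *$(\varepsilon,\eta,\delta)$-certificate* for the parameter $\mu$ consists of an interior pair $(x,y)$ and finitely many points $z_1,\dots,z_\tau\in\mathcal D$ within distance $\delta$ of $x$, such that

$$\|\nabla f(x)-J(x)^Ty\|\le\varepsilon\sqrt{Y(y)},\qquad\|r(x,y)\|\le\min\{\varepsilon,\mu/2\},\tag{1.3}$$

and

$$\bar H+J(x)^TW(x,y)^{-1}J(x)\succeq-\eta Y(y)I,\qquad\text{where}\quad\bar H=\frac1\tau\sum_{t=1}^\tau H(z_t,y).\tag{1.4}$$

Only the second derivatives are averaged: $y$, $J$ and $W$ belong to the single pair $(x,y)$. The same matrix $\bar H$ serves for every direction. Condition (1.4) holds exactly when the primal-dual matrix

$$\begin{pmatrix}\bar H+\eta Y(y)I&J^T\\J&-W\end{pmatrix}$$

has precisely $m$ negative eigenvalues, so it can be checked with any symmetric indefinite factorization.

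## 2. A local model

Fix $x\in\Omega$. In this section and in the description of a single iteration, we write

$$\pi=\pi(x),\quad J=J(x),\quad W=W(x,\pi),\quad S=J^TW^{-1}J,\quad g=\nabla\mathcal B^\mu(x),\quad\sigma=LY(\pi).$$

Let $\ell=f-\pi^Tc$ be the Lagrangian with these multipliers held fixed, so that $\nabla\ell(x)=g$. Define

$$\|d\|_x^2=\sigma\|d\|^2+d^TSd,\qquad \mathcal Q(d)=\ell(x+d)-\ell(x)-g^Td+\tfrac12d^TSd .$$

The model $\mathcal Q$ is not quadratic, because it retains the Lagrangian exactly. Under Assumption L,

$$\big|\mathcal Q(d)-\tfrac12d^TSd\big|\le\tfrac12\sigma\|d\|^2.\tag{2.1}$$

Retaining the Lagrangian makes the model accurate to third order, although the data may have no third derivatives.

**Lemma 2.1.** *Let Assumption L hold. If $\|d\|_x\le\frac12\sqrt\mu$, then $x+d\in\Omega$ and*

$$\big|\mathcal B^\mu(x+d)-\mathcal B^\mu(x)-g^Td-\mathcal Q(d)\big|\le2\|d\|_x^3/\sqrt\mu .$$

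*Proof.* For $w\in\mathbb R^m$ let $\|w\|_*=\|W^{-1/2}w\|$. Put $u=\|d\|_x$ and $b=\|Jd\|_*\le u$, and write

$$w=c(x+d)-c(x)=Jd+q.$$

Assumption L bounds $\|q_{\mathcal E}\|$ and each $|q_i|$, $i\in\mathcal I$, by $\frac12L\|d\|^2$. Since $W_{ii}^{-1}=\pi_i^2/\mu$ for $i\in\mathcal I$,

$$\|q\|_*\le\frac{L\|d\|^2}{2\sqrt\mu}\sqrt{1+\|\pi_{\mathcal I}\|^2}\le\frac{\sigma\|d\|^2}{2\sqrt\mu}=\frac{u^2-b^2}{2\sqrt\mu}\le u-b.$$

It follows that $\|w\|_*\le u$. The numbers $t_i=w_i/c_i(x)$, $i\in\mathcal I$, therefore satisfy $\mu\sum_it_i^2\le u^2$. In particular $|t_i|\le u/\sqrt\mu\le\frac12$, and so $x+d\in\Omega$.

The definition of $\pi$ gives the identity

$$\mathcal B^\mu(x+d)-\mathcal B^\mu(x)=\ell(x+d)-\ell(x)+\mu\sum_{i\in\mathcal I}\big(t_i-\ln(1+t_i)\big)+\frac1{2\mu}\|w_{\mathcal E}\|^2 .$$

For $|t|\le\frac12$ we have $|t-\ln(1+t)-\frac12t^2|\le\frac23|t|^3$. Hence the sum of the last two terms differs from $\frac12\|w\|_*^2$ by at most $\frac23u^3/\sqrt\mu$. Finally,

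$$\tfrac12\big|\|w\|_*^2-d^TSd\big|\le\tfrac12\|q\|_*\big(\|w\|_*+b\big)\le\tfrac12u^3/\sqrt\mu .$$

Adding the two errors proves the lemma. □

## 3. The algorithm

Given $L\ge1$, define the parameters

$$\gamma=\frac\eta L,\qquad\omega=\min\{L\delta^2,\ 2^{-26}\gamma^2\mu\},\qquad\bar\nu=\min\Big\{\frac\varepsilon{2\sqrt L},\ 2^{-11}\gamma\sqrt\omega\Big\},\tag{3.1}$$

$$\beta=\gamma/16,\qquad N=\big\lceil256\,\gamma^{-2}\ln(2n)\big\rceil .\tag{3.2}$$

The numerical constants are chosen to keep the proofs short.

Each iteration begins by solving the primal-dual system

$$\begin{pmatrix}\sigma I&J^T\\J&-W\end{pmatrix}\begin{pmatrix}p\\-\Delta y\end{pmatrix}=-\begin{pmatrix}g\\0\end{pmatrix},\qquad\text{and setting}\quad y=\pi+\Delta y,\quad\nu=\|p\|_x.\tag{3.3}$$

If $\nu>\bar\nu$, a step is taken along $p$. Otherwise the curvature is explored in a trust region of radius $\rho=\sqrt{\omega/\sigma}$. Note that $\rho\le\delta$, because $\sigma\ge L$.

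**Algorithm 3.1. Trust-Region Walk.**

> $\rho\leftarrow\sqrt{\omega/\sigma}$; $\ h\leftarrow\rho/\sqrt{32N}$; $\ d_0\leftarrow0$; $\ A\leftarrow S/\sigma$;
> **for** $t=1,\dots,N$ **do**
> $\quad X\leftarrow tA+G_1+\dots+G_{t-1}$; $\ P_t\leftarrow e^{-\beta X}/\operatorname{tr}e^{-\beta X}$;
> $\quad$Draw $s_t\sim\mathcal N(0,h^2P_t)$ and, independently, $u_t$ uniform on $[0,1]$;
> $\quad d_t\leftarrow d_{t-1}+s_t$; $\ z_t\leftarrow x+d_{t-1}+\sqrt{u_t}\,s_t$; $\ \tau\leftarrow t$;
> $\quad$**if** $\|d_t\|>\rho$ **then return** *overshoot*;
> $\quad G_t\leftarrow H(z_t,\pi)/\sigma$;
> $\quad$**if** $\|d_t\|>\rho/2$ **then** leave the loop;
> **end for**
> **return** $d_\tau$ and $z_1,\dots,z_\tau$.

Since $P_t$ is positive definite, $z_t\in\mathcal D$ with probability one. Unless there is an overshoot, every $z_t$ lies within distance $\rho$ of $x$.

The matrix $P_t$ minimizes $\langle X,P\rangle+\beta^{-1}\operatorname{tr}(P\ln P)$ subject to $P\succeq0$ and $\operatorname{tr}P=1$. Without the entropy term, a solution would be $vv^T$ for a leftmost unit eigenvector $v$ of $X$. This is the direction that a trust-region method takes at a saddle point. The entropy term spreads the step over many directions, which limits the influence of any one sample.

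**Algorithm 3.2. Inner Iteration.**

> Specify $\mu,\varepsilon,\eta,\delta$, a point $x_0\in\Omega$, and numbers $L_j\ge1$;
> **for** $j=0,1,2,\dots$ **do**
> $\quad$Compute $\sigma$ and (3.1)–(3.3) with $x=x_j$ and $L=L_j$;
> $\quad$**if** $\nu>\bar\nu$ **then**
> $\qquad$*First-order step:* $d\leftarrow\min\{1,\sqrt\mu/(8\nu)\}\,p$;
> $\quad$**else**
> $\qquad$*Walk:* apply Algorithm 3.1;
> $\qquad$**if** it overshoots **then** $d\leftarrow0$;
> $\qquad$**else** $d\leftarrow d_\tau$, and **stop** if $(x,y)$ and $z_1,\dots,z_\tau$ form a certificate;
> $\quad$**end if**
> $\quad$**if** $\mathcal B^\mu(x+d)<\mathcal B^\mu(x)$ **then** $x^+\leftarrow x+d$ **else** $x^+\leftarrow x$;
> $\quad$*Optional step:* choose an interior pair $(x_{j+1},\hat y)$ with $\mathcal M^\mu(x_{j+1},\hat y)\le\mathcal M^\mu(x^+,\pi(x^+))$;
> **end for**

The optional step may simply return $(x^+,\pi(x^+))$. It may also try a primal-dual trust-region step of the kind used in [10], so the method can be added to that algorithm as a safeguard. In all evaluation counts, the cost of the optional step is assumed to be bounded by an absolute constant.

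Since $\mathcal B^\mu\le\mathcal M^\mu$, the sequence $\{\mathcal B^\mu(x_j)\}$ is nonincreasing. The stopping test checks Definition 1.1 directly, so any output is a valid certificate, whatever the numbers $L_j$ may be.

## 4. Theoretical discussion

Sections 4.1 and 4.2 concern one iteration of Algorithm 3.2, started at a given point $x$. In both sections Assumption L holds and $L_j=L$. The reduction available in the iteration is

$$R=\max\{0,\ \mathcal B^\mu(x)-\mathcal B^\mu(x+d)\}.$$

This quantity is defined even if the algorithm stops in that iteration.

### *4.1. First-order analysis*

**Lemma 4.1.** *If $\nu>\bar\nu$, then $R\ge\bar\nu^2/4$.*

*Proof.* Eliminating $\Delta y=-W^{-1}Jp$ from (3.3) gives $(\sigma I+S)p=-g$, and hence $g^Tp=-\nu^2$. The step satisfies $u:=\|d\|_x=\min\{\nu,\sqrt\mu/8\}\ge\bar\nu$. By (2.1) and Lemma 2.1,

$$\mathcal B^\mu(x+d)-\mathcal B^\mu(x)\le-u\nu+\tfrac12u^2+2u^3/\sqrt\mu\le-\tfrac14u^2.\qquad\square$$

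**Lemma 4.2.** *If $\nu\le\bar\nu$, then $(x,y)$ is interior and satisfies (1.3). If, in addition, $z_1,\dots,z_\tau\in\mathcal D$ and*

$$\frac1\tau\sum_{t=1}^\tau H(z_t,\pi)+S\succeq-\tfrac12\gamma\sigma I,\tag{4.1}$$

*then (1.4) holds.*

*Proof.* Let $\theta=\nu/\sqrt\mu$. By (3.1), $\theta\le\gamma/8$. From (3.3) and $r(x,\pi)=0$ we obtain

$$\nabla f-J^Ty=-\sigma p,\qquad r(x,y)=-\sqrt\mu\,W^{-1/2}Jp .$$

Thus $\|r(x,y)\|\le\sqrt\mu\,\nu=\theta\mu\le\min\{\varepsilon,\mu/2\}$.

We have $r_i=\mu\Delta y_i$ for $i\in\mathcal E$ and $r_i=\mu\Delta y_i/\pi_i$ for $i\in\mathcal I$. Therefore $\|\Delta y_{\mathcal E}\|\le\theta$, and $|\Delta y_i|\le\theta\pi_i$ for $i\in\mathcal I$. It follows that $(x,y)$ is interior and

$$|\Delta y|\le\theta Y(\pi),\qquad Y(y)\ge(1-\theta)Y(\pi),\qquad W(x,y)^{-1}\succeq(1-\theta)W^{-1}.$$

In particular, $\|\sigma p\|\le\sqrt\sigma\,\nu\le\frac12\varepsilon\sqrt{Y(\pi)}\le\varepsilon\sqrt{Y(y)}$. This completes the proof of (1.3).

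Let $\bar H_\pi$ denote the average in (4.1). By (1.1), $\|\bar H_\pi\|\le\sigma$ and $\|\bar H-\bar H_\pi\|\le\theta\sigma$. Hence

$$\bar H+J^TW(x,y)^{-1}J\succeq(1-\theta)(\bar H_\pi+S)+\theta\bar H_\pi-\theta\sigma I\succeq-\big(\tfrac12\gamma+2\theta\big)\sigma I.$$

Since $(\frac12\gamma+2\theta)\sigma\le\gamma(1-\theta)\sigma\le\eta Y(y)$, condition (1.4) follows. □

### *4.2. Second-order analysis*

Two lemmas take the place of the Taylor estimate used in the smooth theory. The first is the classical Gaussian interpolation formula. It shows that one Hessian, sampled at a random point of a Gaussian step, gives an unbiased estimate of the expected change in the function.

**Lemma 4.3.** *Let $\psi$ have a Lipschitz gradient on $\mathbb R^n$, and let $P$ be positive definite. Let $s\sim\mathcal N(0,h^2P)$, and let $u$ be independent of $s$ and uniform on $[0,1]$. Then, for every $d$,*

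$$\mathbb E\,\psi(d+s)-\psi(d)=\tfrac12h^2\,\mathbb E\big\langle P,\nabla^2\psi(d+\sqrt u\,s)\big\rangle .$$

*Proof.* The function $\Phi(a)=\mathbb E\,\psi(d+\sqrt a\,s)$ is continuous on $[0,1]$. For $a>0$,

$$\Phi'(a)=\frac1{2\sqrt a}\,\mathbb E\big[s^T\nabla\psi(d+\sqrt a\,s)\big]=\tfrac12h^2\,\mathbb E\big\langle P,\nabla^2\psi(d+\sqrt a\,s)\big\rangle.$$

The second equality is integration by parts against the Gaussian density. It is valid because $\nabla\psi$ is absolutely continuous on lines, with bounded derivatives. Integrating over $a\in(0,1)$ gives the result. □

The second lemma is the regret bound for matrix multiplicative weights. We include the proof because the bound must not involve $\|A\|$, which can be very large when $\mu$ is small.

**Lemma 4.4.** *Let $A,G_1,\dots,G_\tau$ be symmetric, with $\|G_t\|\le1$, and let $0<\beta\le1$. If $P_t$ is defined as in Algorithm 3.1, then*

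$$\sum_{t=1}^\tau\langle P_t,A+G_t\rangle\le\lambda_{\min}\Big(\tau A+\sum_{t=1}^\tau G_t\Big)+\frac{\ln n}\beta+\beta\tau .$$

*Proof.* The function $F(X)=-\beta^{-1}\ln\operatorname{tr}e^{-\beta X}$ is concave. It satisfies $F(X)\le\lambda_{\min}(X)$ and $F(0)=-\beta^{-1}\ln n$. Put $X_t=tA+\sum_{i\le t}G_i$. Then $P_t=\nabla F(X_{t-1}+A)$, and concavity gives

$$F(X_{t-1}+A)-F(X_{t-1})\ge\langle P_t,A\rangle .$$

The Golden–Thompson inequality states that $\operatorname{tr}e^{U+V}\le\operatorname{tr}(e^Ue^V)$ for symmetric $U$ and $V$. Combining it with $e^{-\beta G_t}\preceq(1+\beta^2)I-\beta G_t$ gives

$$F(X_t)-F(X_{t-1}+A)\ge-\beta^{-1}\ln\big(1+\beta^2-\beta\langle P_t,G_t\rangle\big)\ge\langle P_t,G_t\rangle-\beta .$$

Add the two inequalities and sum over $t$. □

Together, these lemmas show that a walk either has a fair chance of producing a certificate or reduces the merit function on average.

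**Lemma 4.5.** *If $\nu\le\bar\nu$, then at least one of the following holds:*

(a) *the algorithm stops in this iteration with probability at least $\gamma/50$;*

(b) $\mathbb E R\ge\gamma\omega/640$.

*Proof.* Let $\mathcal O$ be the event $\|d_\tau\|>\rho$ that the walk overshoots. For the analysis, define $G_\tau=H(z_\tau,\pi)/\sigma$ on $\mathcal O$ as well, although the algorithm does not compute it. Then $\|G_t\|\le1$ for all $t\le\tau$, almost surely. Both $P_t$ and the event $\{\tau\ge t\}$ are determined by the first $t-1$ steps. We use repeatedly that $\gamma N\ge256\ln2>177$.

First we estimate the length of the walk. The steps have conditional mean zero and $\operatorname{tr}P_t=1$, so

$$\mathbb E\|d_\tau\|^2=h^2\,\mathbb E\tau\le\rho^2/32 .$$

If $\tau<N$, then $\|d_\tau\|>\rho/2$. Hence $\mathbb P(\tau<N)\le\frac18$, and

$$\mathbb E\tau\ge\tfrac78N.\tag{4.2}$$

Next we estimate the effect of an overshoot. Since $\|d_{\tau-1}\|\le\rho/2$, on $\mathcal O$ we have $\|s_\tau\|>\rho/2$, and therefore $\|d_\tau\|^2\le4\|s_\tau\|^2\le16\|s_\tau\|^4/\rho^2$. The conditional fourth moment of $\|s_t\|$ is $h^4(1+2\operatorname{tr}P_t^2)\le3h^4$. Summing over the possible values of $\tau$ gives

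$$\mathbb E\big[\|d_\tau\|^2\mathbf 1_{\mathcal O}\big]\le\frac{48Nh^4}{\rho^2}=\tfrac32h^2,\qquad\mathbb P(\mathcal O)\le\frac{3h^2}{2\rho^2}=\frac3{64N}.\tag{4.3}$$

Now let $\psi=\mathcal Q/\sigma$, so that $\psi(0)=0$ and $\nabla^2\psi(z_t-x)=A+G_t$. Define

$$\Lambda=\lambda_{\min}\Big(A+\frac1\tau\sum_{t=1}^\tau G_t\Big).$$

Apply Lemma 4.3 to step $t$, conditionally on the earlier steps. Multiply by the indicator of $\{\tau\ge t\}$, take expectations and sum over $t$. Lemma 4.4 applies to every realization, and (3.2) gives $\beta^{-1}\ln n+\beta N\le\gamma N/8$. Therefore

$$\mathbb E\,\psi(d_\tau)=\tfrac12h^2\,\mathbb E\sum_{t=1}^\tau\langle P_t,A+G_t\rangle\le\tfrac12h^2\big(\mathbb E[\tau\Lambda]+\tfrac18\gamma N\big).\tag{4.4}$$

Let $a=\mathbb P(\Lambda\ge-\gamma/2)$. If $\Lambda\ge-\gamma/2$ and there is no overshoot, then (4.1) holds, and Lemma 4.2 shows that the algorithm stops. Thus, if $a>\gamma/48$, the probability of stopping is at least $\gamma/48-3/(64N)\ge\gamma/50$. This is (a).

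Suppose instead that $a\le\gamma/48$. Then $\Lambda<0$ with positive probability. Since $|\Lambda-\lambda_{\min}(A)|\le1$ and $A$ is not random, we have $\lambda_{\min}(A)<1$, and so $\Lambda\le2$ almost surely. Consequently

$$\tau\Lambda\le-\tfrac12\gamma\tau+3N\,\mathbf 1_{\{\Lambda\ge-\gamma/2\}}.$$

By (4.2), $\mathbb E[\tau\Lambda]\le-\frac38\gamma N$. Inequality (4.4) then gives $\mathbb E\,\psi(d_\tau)\le-\gamma Nh^2/8$.

Write $\psi_-=\max\{0,-\psi\}$. By (2.1), $\psi_-(d)\le\frac12\|d\|^2$. Using (4.3), we find

$$\mathbb E\big[\sigma\psi_-(d_\tau)\mathbf 1_{\mathcal O^c}\big]\ge\sigma h^2\big(\tfrac18\gamma N-\tfrac34\big)\ge\frac{\sigma h^2\gamma N}{10}=\frac{\gamma\omega}{320}.\tag{4.5}$$

It remains to pass from the model to $\mathcal B^\mu$. Suppose that there is no overshoot and that $d=d_\tau$ satisfies $\psi(d)\le0$. Then (2.1) gives $d^TSd\le\sigma\|d\|^2$, so that $\|d\|_x^2\le2\sigma\rho^2=2\omega\le\mu/4$. Also $|g^Td|\le\nu\|d\|_x$, because $g=-(\sigma I+S)p$. Lemma 2.1 and (3.1) give

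$$\mathcal B^\mu(x+d)-\mathcal B^\mu(x)\le\sigma\psi(d)+\bar\nu\sqrt{2\omega}+\frac{2(2\omega)^{3/2}}{\sqrt\mu}\le\sigma\psi(d)+\frac{\gamma\omega}{640},$$

since each of the two error terms is at most $2^{-21/2}\gamma\omega$. Hence

$$R\ge\sigma\psi_-(d_\tau)\mathbf 1_{\mathcal O^c}-\gamma\omega/640 .$$

In all other cases this inequality holds because $R\ge0$. Taking expectations and using (4.5) proves (b). □

### *4.3. The evaluation bound*

We can now prove the main result.

**Theorem 4.1.** *Let Assumption L hold, let $x_0\in\Omega$, and suppose that $\Delta=\mathcal B^\mu(x_0)-\inf\mathcal B^\mu$ is finite. With probability one, Algorithm 3.2 with $L_j=L$ stops and returns an $(\varepsilon,\eta,\delta)$-certificate containing at most $N$ sample points. The expected number of evaluations is at most*

$$C\left[\frac{L\Delta}{\varepsilon^2}+\ln(2n)\left(\frac{L^3}{\eta^3}+\frac{L^2\Delta}{\eta^3\delta^2}+\frac{L^5\Delta}{\eta^5\mu}\right)\right],\tag{4.6}$$

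*where $C$ is an absolute constant.*

*Proof.* Let $R_j$ be the reduction available in iteration $j$. Every iteration that does not stop reduces $\mathcal B^\mu$ by at least $R_j$. In every iteration, $R_j\le\mathcal B^\mu(x_j)-\inf\mathcal B^\mu$. Hence $\sum_jR_j\le\Delta$ for every realization.

By Lemma 4.1, the number of first-order iterations is at most

$$\frac{4\Delta}{\bar\nu^2}\le\frac{16L\Delta}{\varepsilon^2}+\frac{2^{24}\Delta}{\gamma^2\omega}.$$

Let $\mathcal W_j$ be the event that iteration $j$ is executed and performs a walk. This event is determined before the walk begins. By Lemma 4.5,

$$\mathbb P(\mathcal W_j)\le\frac{640}{\gamma\omega}\,\mathbb E\big[R_j\mathbf 1_{\mathcal W_j}\big]+\frac{50}\gamma\,\mathbb P(\text{the algorithm stops in iteration }j).$$

Summing over $j$ shows that the expected number of walks is at most $640\Delta/(\gamma\omega)+50/\gamma$. In particular, the algorithm stops with probability one.

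A first-order iteration uses $O(1)$ evaluations, and an iteration with a walk uses $O(N)=O(\gamma^{-2}\ln2n)$. The expected total is therefore

$$O\big(L\Delta\varepsilon^{-2}+\gamma^{-3}(1+\Delta/\omega)\ln2n\big).$$

Substituting $\gamma=\eta/L$ and $1/\omega\le1/(L\delta^2)+2^{26}/(\gamma^2\mu)$ gives (4.6). □

If there are no constraints, the error in Lemma 2.1 is zero and $\mu$ plays no part. One may then take $\omega=L\delta^2$ and full first-order steps, and the last term of (4.6) disappears.

The first-order tolerance used in [10] is $\varepsilon=\mu$. For this choice, the other two tolerances can tend to zero with $\mu$ without increasing the power of $1/\mu$.

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, let $\varepsilon=\mu$, $\eta=\mu^{1/5}$ and $\delta=\mu^{7/10}$. Then the expected number of evaluations is $O\big(L^5(1+\Delta)\,\mu^{-2}\ln2n\big)$.* □

The gap $\Delta$ may depend on $\mu$. It is bounded independently of $\mu$ if $f$ is bounded below on $\Omega$, the functions $c_i$, $i\in\mathcal I$, are bounded above on $\Omega$, and $x_0$ is a fixed point satisfying the equality constraints.

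The algorithm of [10] uses no problem constants, and its analysis assumes bounded iterates instead of global Lipschitz conditions. The next theorem covers that setting.

**Theorem 4.2.** *Assume only that $f$ and the $c_i$ have locally Lipschitz gradients. Let $x_0\in\Omega$ and $L_j=\ln(j+3)$. With probability one, either Algorithm 3.2 stops with an $(\varepsilon,\eta,\delta)$-certificate or the sequence $\{x_j\}$ is unbounded.*

*Proof.* Fix an integer $K\ge\|x_0\|$. Multiply $f$ and $c$ by a smooth function of compact support that equals one on the ball $\|x\|\le K+2$. The modified data satisfy Assumption L with some constant $\bar L$.

Before the optional step, an iteration evaluates the data only within distance one of $x_j$. If $\|x_j\|\le K$, that part of the iteration is therefore the same for the original and the modified data. Hence Lemmas 4.1 and 4.5 apply whenever $\|x_j\|\le K$ and $L_j\ge\bar L$.

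Let $\bar\nu_j$ be the value of $\bar\nu$ for $L=L_j$. The number $\bar\nu_j^2/4$ is no larger than either bound in Lemma 4.5. Let $\mathcal V_j$ be the event that iteration $j$ is executed and $\|x_i\|\le K$ for all $i\le j$. For all sufficiently large $j$,

$$\tfrac14\bar\nu_j^2\,\mathbb P(\mathcal V_j)\le\mathbb E\big[R_j\mathbf 1_{\mathcal V_j}\big]+\mathbb P(\text{the algorithm stops in iteration }j).$$

The function $\mathcal B^\mu$ is bounded below on the ball $\|x\|\le K+1$, so the right-hand sides have a finite sum. On the other hand, $\bar\nu_j^2$ is at least a positive constant times $L_j^{-4}$, so $\sum_j\bar\nu_j^2=\infty$. Since the events $\mathcal V_j$ are decreasing, their intersection has probability zero. Taking the union over $K$ completes the proof. □

### *4.4. Limit points*

Consider an outer iteration that computes an $(\varepsilon_k,\eta_k,\delta_k)$-certificate with pair $(x^{(k)},y^{(k)})$ for a parameter $\mu_k$, starting each run from the previous primal point. By Theorem 4.2, this is almost surely well defined as long as each run remains bounded. Part (b) below is a second-order Fritz John condition of the type studied by Arutyunov [21].

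**Theorem 4.3.** *Let $f$ and the $c_i$ have locally Lipschitz gradients. Suppose that $\varepsilon_k,\eta_k,\delta_k\to0$, and let $x^*$ be any limit point of $\{x^{(k)}\}$.*

(a) *Suppose that $\mu_k=\mu$ for all $k$. Then $x^*\in\Omega$. With $y^*=\pi(x^*)$, we have $\nabla\mathcal M^\mu(x^*,y^*)=0$, and the matrix (1.2) at $(x^*,y^*)$ satisfies $B(H^*)\succeq0$ for some $H^*\in\partial^2(f-y^{*T}c)(x^*)$. If the data are twice continuously differentiable, then $\nabla^2\mathcal M^\mu(x^*,y^*)\succeq0$.*

(b) *Suppose that $\mu_k\to0$, and let $\mathcal A=\mathcal E\cup\{i\in\mathcal I:c_i(x^*)=0\}$. Then $c_{\mathcal I}(x^*)\ge0$, and there is a nonzero pair $(y_0^*,y^*)$ such that*

$$y_0^*\nabla f(x^*)=J(x^*)^Ty^*,\qquad y_0^*\ge0,\qquad y^*_{\mathcal I}\ge0,\qquad y_i^*=0\ \ (i\notin\mathcal A).$$

*Moreover, some $H^*\in\partial^2(y_0^*f-y^{*T}c)(x^*)$ is positive semidefinite on a subspace of the null space of $J_{\mathcal A}(x^*)$ of dimension at least $n-|\mathcal A|$. If $J_{\mathcal A}(x^*)$ has full row rank, then $x^*$ is feasible, $y_0^*>0$, and $H^*$ is positive semidefinite on the whole null space.*

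*Proof.* Put $Y_k=Y(y^{(k)})$. Pass to a subsequence on which $x^{(k)}\to x^*$ and $(1,y^{(k)})/Y_k\to(y_0^*,y^*)$. Then $y_0^*+|y^*|=1$, and (1.3) gives $y_0^*\nabla f(x^*)=J(x^*)^Ty^*$.

Let $\ell^*=y_0^*f-y^{*T}c$, and let $\bar H_k$ be the average in (1.4). The Hessians of $f$ and the $c_i$ are bounded on $\mathcal D$ near $x^*$. Thus $\bar H_k/Y_k$ differs by $o(1)$ from the average of $\nabla^2\ell^*$ over the same sample points. These points tend to $x^*$ uniformly, so the distances of the corresponding Hessians from $\partial^2\ell^*(x^*)$ tend to zero uniformly. That set is compact and convex. On a further subsequence, therefore, $\bar H_k/Y_k\to H^*\in\partial^2\ell^*(x^*)$.

In case (a), the values $\mathcal B^\mu(x^{(k)})$ are nonincreasing, which forces $x^*\in\Omega$. Since $r(x^{(k)},y^{(k)})\to0$, we have $y^{(k)}\to\pi(x^*)$. Thus $y_0^*>0$, and we may divide $y^*$ and $H^*$ by $y_0^*$. Passing to the limit in (1.3) and (1.4) gives $\nabla\mathcal B^\mu(x^*)=0$ and $H^*+J^TW^{-1}J\succeq0$. The assertions now follow from Section 1.3.

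In case (b), the sign conditions hold because the pairs are interior. For $i\notin\mathcal A$, condition (1.3) gives $c_i(x^{(k)})y_i^{(k)}\le\frac32\mu_k$. Hence both $y_i^{(k)}$ and $W_{ii}^{-1}=y_i^{(k)}/c_i(x^{(k)})$ tend to zero.

Choose matrices $Z_k$ with $\max\{0,n-|\mathcal A|\}$ orthonormal columns such that $J_{\mathcal A}(x^{(k)})Z_k=0$. We may assume that $Z_k\to Z$. Then $J_{\mathcal A}(x^*)Z=0$ and $Z_k^TJ^TW^{-1}JZ_k\to0$. Dividing (1.4) by $Y_k$ and passing to the limit gives $Z^TH^*Z\succeq0$.

If $J_{\mathcal A}(x^*)$ has full row rank, the columns of $Z$ span its null space. In that case $y_0^*=0$ would imply $y^*=0$, which is impossible. Hence $\{y^{(k)}\}$ is bounded on the subsequence, and $c_{\mathcal E}(x^{(k)})=r_{\mathcal E}-\mu_ky^{(k)}_{\mathcal E}\to0$. □

For twice continuously differentiable data and bounded runs, Theorems 4.2 and 4.3(a) give the first- and second-order conditions of [10], almost surely, at every limit point of the returned pairs. They also extend these conditions to data whose second derivatives are discontinuous or fail to exist at the limit.

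## 5. Lower bounds

No deterministic method, including that of [10], satisfies an analogue of Theorem 4.1. The argument is elementary because Definition 1.1 requires the sample points to be exhibited. For the hardness of merely locating an approximate second-order point, see Guan and So [13].

**Proposition 5.1.** *Let $n=1$, $m=0$ and $\eta<1$. For every deterministic method that uses values and first and second derivatives, and every integer $K$, there is an infinitely differentiable $f$ with $L=1$ and $\Delta\le1$ on which the method does not return a certificate within $K$ evaluations.*

*Proof.* Answer each of the first $K$ queries with $f=f'=0$ and $f''=-1$. Let $\mathcal Z$ be the finite set consisting of the starting point, the query points and any points returned by then.

Choose a smooth function $b$ supported in $(-1,1)$, with $b(0)=b'(0)=0$, $b''(0)=-1$ and $|b''|\le1$. To construct it, take $b''$ even, with a narrow negative spike at zero and small corrections elsewhere that make $\int_0^1b''(t)\,dt=\int_0^1t\,b''(t)\,dt=0$. Define

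$$f(x)=\sum_{z\in\mathcal Z}a^2\,b\big((x-z)/a\big).$$

For small $a>0$, the terms have disjoint supports, $|f''|\le1$ and $\Delta\le1$. This function agrees with all the answers given. Every average of $f''$ over returned points equals $-1<-\eta$, so (1.4) fails. □

For randomized methods we use a result of Carmon, Duchi, Hinder and Sidford [4]. Consider any randomized method, even one with access to derivatives of all orders. They show that there is a smooth function with an $L$-Lipschitz gradient and initial gap at most $\Delta$, in a dimension polynomial in $L\Delta/\varepsilon^2$, with the following property. With probability at least $\frac12$, the method needs at least a constant times $L\Delta/\varepsilon^2$ evaluations to find a point with $\|\nabla f\|\le\varepsilon$.

When $m=0$, every certificate contains such a point. Hence, for fixed $L$ and $\Delta$, no method can replace the bound of Corollary 4.1 by $O(\mu^{-\alpha}\ln2n)$ with $\alpha<2$. We do not claim that the separate powers of $\eta$, $\delta$ and $\mu$ in (4.6) are optimal.

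## 6. Summary

Second-order guarantees for the Forsgren–Gill merit function do not require continuous second derivatives. With Lipschitz gradients and a merit function that is bounded below, a randomized method finds a multiplier-scaled, averaged-Hessian certificate at polynomial expected cost. The bound requires no constraint qualification and, for given $L$ and $\Delta$, is logarithmic in the number of variables. With the tolerances of Corollary 4.1, it has the same power of $1/\mu$ as the optimal first-order bound.

The results count evaluations and assume exact arithmetic. The first-order step and the stopping test use matrices with the usual primal-dual structure. Each step of the walk, however, requires a matrix exponential, which costs $O(n^3)$ operations by a dense eigenvalue decomposition. A sparse implementation with the same guarantee, and numerical experiments, are not addressed here.
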